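# Metrically Well-Set Tensor Approximation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares approximation of a real $n_1\times\cdots\times n_k$ tensor ($k\ge2$, $n_i\ge2$) by a sum of $r$ product tensors is studied as a minimization problem in the unnormalized factors. For a nonzero tensor, this problem is shown to be metrically well-set iff either $r\ge\prod n_i-\prod(n_i-1)$, or $r=1$, all the $n_i$ are equal, and the tensor is a multiple of an orthogonal one. For $k\ge3$ the second case occurs only in dimensions 2, 4, and 8. In the first case a global error bound holds with the optimal exponent $1/k$. For all other nonzero data, approximate solutions of any accuracy can be arbitrarily far from the solution set.

**Key Words.** Well-posedness, Tensor approximation, Error bounds, Uniform openness, Orthogonal tensors.

**AMS Classification.** 49K40, 90C31, 15A69.

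## 1. Introduction

Bednarczuk and Penot [2] call a minimization problem *metrically well-set*, or *M-well-set*, when the distance to the solution set tends to zero along every minimizing sequence. They show that linear least-squares problems with closed range have this property [2, Example 2.4], and they point to nonlinear least squares as a reason for giving up uniqueness. We ask what becomes of their example when the linear map is replaced by a multilinear one.

Let $k\ge2$ and $r\ge1$, and let $E_1,\dots,E_k$ be real Euclidean spaces of dimensions $n_1\ge\cdots\ge n_k\ge2$. Give $E=E_1\otimes\cdots\otimes E_k$ its Euclidean norm $|\cdot|$. Let $X$ be the space of families $x=(x_{ij})$ with $x_{ij}\in E_i$, $1\le i\le k$, $1\le j\le r$, normed by $\|x\|=\max|x_{ij}|$. For $A\in E$ consider

$$(\mathrm P_A)\qquad \text{minimize } f_A(x)=|\Phi(x)-A|^2\quad\text{for } x\in X,\qquad \Phi(x)=\sum_{j=1}^r x_{1j}\otimes\cdots\otimes x_{kj}.$$

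This is the canonical polyadic approximation problem; for $k=2$ it is matrix factorization. We write $m$ for its value, $S(A)$ for its solution set, and $S_\varepsilon(A)=\{x: f_A(x)\le m+\varepsilon\}$. By convention $d(x,\emptyset)=+\infty$.

The factors are not normalized. They can be rescaled within each term, so there are always unbounded minimizing sequences, and notions of well-posedness based on compactness never apply. The metric notion does distinguish between these problems. Set

$$r^*=n_1\cdots n_k-(n_1-1)\cdots(n_k-1).$$

Our main result (Theorem 3.4) is that, for $A\ne0$, the problem $(\mathrm P_A)$ is M-well-set in exactly two cases. In the first, $r\ge r^*$ and $A$ is arbitrary. In the second, $r=1$ and $A$ is a multiple of an orthogonal tensor, such as a square orthogonal matrix or the multiplication table of the complex numbers, the quaternions, or the octonions. For $n\times n\times n$ tensors the threshold is $3n^2-3n+1$, although $n^2$ terms suffice to represent every tensor. The zero tensor behaves differently, and we leave its case open when $k\ge3$ and $1<r<r^*$.

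De Silva and Lim [7] showed that $S(A)$ can be empty. The failure found here also affects exactly solvable problems. Other stability results known to us are local: they concern the conditioning of a given decomposition [5], Łojasiewicz exponents of matrix factorizations [8], [9], or error bounds near the critical set of a regularized problem [6].

The closest results concern openness. Balcerzak *et al.* [1] proved that nonzero scalar-valued multilinear forms are uniformly open. Behrends [3] determined the points at which matrix multiplication is open, and Nouiehed and Razaviyayn [11] treated openness relative to the range. For $k=2$, the number $r^*=n_1+n_2-1$ can be read from the criterion of [3] as the threshold for openness at every point. Pointwise statements do not control minimizing sequences that go to infinity. We show that, for every $k$, the map $\Phi$ is uniformly open iff $r\ge r^*$. Orthogonal tensors come from Li *et al.* [10], where they solve a different problem, that of minimizing the ratio of the spectral norm to the Euclidean norm.

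Section 2 gives the sufficient conditions, and Section 3 shows that they are necessary. Perturbations of the data are treated in Section 4 and firm functions in Section 5.

## 2. Two Classes of Well-Set Problems

We put $N=\dim E$ and $N_i=N/n_i$. A *product tensor* is one of the form $u_1\otimes\cdots\otimes u_k$.

We use two standard facts from [4, Chapter 2]. Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. A real semialgebraic function on a half-line is bounded by a power of the variable near $+\infty$.

**Lemma 2.1.** *Let $\gamma:\mathbb R^p\times\mathbb R_+\to[1,+\infty)$ be semialgebraic. There is $Q\ge1$ such that, for every $\theta\in\mathbb R^p$, some $R\in[0,Q]$ satisfies $\gamma(\theta,R+1)\le Q\gamma(\theta,R)$.*

*Proof.* Otherwise, for every $t\ge1$ the set

$$\Theta_t=\{\theta:\ \gamma(\theta,R+1)>t\gamma(\theta,R)\text{ for all }R\in[0,t]\}$$

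is nonempty. Then $h(t)=\inf\{\gamma(\theta,t):\theta\in\Theta_t\}$ is a finite semialgebraic function with $h(t)\ge t^t$ for all positive integers $t$. This is impossible. □

A map on $\mathbb R^k$ is *multiaffine* if it is affine in each variable separately. The point of the next lemma is that its constant does not depend on the lower-order coefficients, however large they are. The proof uses the classical device of a basis of maximal determinant, as in Auerbach's lemma.

**Lemma 2.2.** *For each integer $D\ge1$ there is a constant $C_0=C_0(k,D)$ with the following property. Let $\psi_1,\dots,\psi_D:\mathbb R^k\to\mathbb R^D$ be multiaffine maps vanishing at $0$, in each of which the product of the $k$ variables has the same coefficient $w\in\mathbb R^D$. For $\lambda=(\lambda^1,\dots,\lambda^D)\in(\mathbb R^k)^D$ put $\Psi(\lambda)=\sum_j\psi_j(\lambda^j)$. Then there is $\lambda$ with*

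$$|\lambda|_\infty\le C_0(1+|w|_\infty),\qquad |\Psi(\lambda)-w|_\infty\le C_0 .$$

*Proof.* Let $\theta$ be the list of coefficients of the maps $\psi_j$. For $R\ge0$ the set

$$Z_R=\{\lambda:\ |\lambda|_\infty\le R,\ |\Psi(\lambda)|_\infty\le R\}$$

is compact and contains $0$. Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$. Given $\lambda$ and a map $\iota:\{1,\dots,D\}\to\{1,\dots,k\}$, form the $D\times2D$ matrix

$$M(\lambda,\iota)=[v_1,\dots,v_D,e_1,\dots,e_D],\qquad v_j=\partial_{\iota(j)}\psi_j(\lambda^j).$$

Let $\gamma(\theta,R)$ be the largest absolute value of a $D\times D$ minor of $M(\lambda,\iota)$, over all $\lambda\in Z_R$ and all $\iota$. This function is semialgebraic and at least $1$. Lemma 2.1 gives $Q$, depending only on $k$ and $D$, and $R\le Q$ such that

$$\gamma(\theta,R+1)\le Q\gamma(\theta,R).\tag{1}$$

Fix $\lambda\in Z_R$, $\iota$, and a minor attaining $\gamma(\theta,R)$. Its columns form a basis of $\mathbb R^D$, consisting of the $v_j$ with $j$ in some set $J$ and of some of the $e_l$. Let $|\cdot|_*$ be the maximum norm of the coordinates in this basis. We call the variables $\lambda^j_{\iota(j)}$, $j\in J$, the *pivots*. By multiaffinity, increasing the pivots by amounts $s_j$ adds exactly $\sum_{j\in J}s_jv_j$ to $\Psi$ and leaves the vectors $v_j$, $j\in J$, unchanged.

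Suppose first that $J=\{1,\dots,D\}$. Cramer's rule and maximality give $|e_l|_*\le1$ for every $l$. Hence $|w-\Psi(\lambda)|_*\le D(|w|_\infty+Q)$, and by changing the pivots by at most this amount we obtain $\Psi=w$.

Suppose now that some $j_0$ is not in $J$. Write $\psi=\psi_{j_0}$ and $z_0=\lambda^{j_0}$. We claim that

$$|z-z_0|_\infty\le1,\quad |\psi(z)-\psi(z_0)|_*\le1\quad\Longrightarrow\quad|\partial_i\psi(z)|_*\le Q\ \text{ for all } i.\tag{2}$$

Indeed, replace $\lambda^{j_0}$ by $z$, and use the pivots to cancel the components of $\psi(z)-\psi(z_0)$ along the $v_j$, $j\in J$. Each variable and each standard coordinate of $\Psi$ changes by at most $1$. We thus obtain $\lambda'\in Z_{R+1}$ with the same vectors $v_j$, $j\in J$. Let $\iota'$ agree with $\iota$ except that $\iota'(j_0)=i$. By Cramer's rule, each coordinate of $\partial_i\psi(z)$ in our basis is, up to sign, a minor of $M(\lambda',\iota')$ divided by $\gamma(\theta,R)$. So (2) follows from (1).

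Let $\eta=1/(kQ)$ and $|z-z_0|_\infty\le\eta$. Pass from $z_0$ to $z$ by changing one coordinate at a time. Since $\psi$ is affine in that coordinate, induction and (2) show that each step changes $\psi$ by at most $\eta Q=1/k$ in the norm $|\cdot|_*$. Therefore $|\psi(z)-\psi(z_0)|_*\le1$. The identity

$$\eta^kw=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-\#I}\bigl(\psi(z_0+\eta\mathbf 1_I)-\psi(z_0)\bigr)$$

now gives $|w|_*\le K:=(2kQ)^k$. Thus $w=\sum_{j\in J}s_jv_j+e$ with $|s_j|\le K$ and $|e|_\infty\le K$. Starting from $\lambda$, increase the pivots by the $s_j$. The resulting point has norm at most $Q+K$, and there $|\Psi-w|_\infty\le Q+K$.

In both cases $C_0=(D+1)Q+K$ is suitable. □

**Theorem 2.3.** *Suppose $r\ge r^*$. There is a constant $C$, depending only on $n_1,\dots,n_k$, such that for all $A\in E$ and $x\in X$*

$$d(x,\Phi^{-1}(A))\le C\,|\Phi(x)-A|^{1/k}.\tag{3}$$

*In particular, $S(A)=\Phi^{-1}(A)$ and $(\mathrm P_A)$ is M-well-set for every $A$.*

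*Proof.* Let $x\in X$, and let $u=u_1\otimes\cdots\otimes u_k$ with $|u_i|=1$. The orthogonal complement $V$ of $u_1^\perp\otimes\cdots\otimes u_k^\perp$ in $E$ has dimension $r^*$. For $1\le j\le r^*$ set

$$\psi_j(z)=\bigotimes_{i=1}^k(x_{ij}+z_iu_i)-\bigotimes_{i=1}^kx_{ij},\qquad z\in\mathbb R^k.$$

Every term in the expansion of $\psi_j$ has some $u_i$ as a factor, so $\psi_j$ takes its values in $V$. The coefficient of $z_1\cdots z_k$ is $u$.

Identify $V$ isometrically with $\mathbb R^{r^*}$, and apply Lemma 2.2 to the maps $\kappa\psi_j$, where $\kappa=2NC_0\sqrt{r^*}$. We obtain $x'$ such that

$$\|x'-x\|\le C_1:=C_0(1+\kappa),\qquad |\Phi(x')-\Phi(x)-u|\le\frac1{2N}.$$

Now $x$ was arbitrary, $\Phi$ is homogeneous of degree $k$, and $-u$ is also a unit product tensor. Hence, for every $x\in X$ and $t\in\mathbb R$, there is $x'$ with

$$\|x'-x\|\le C_1|t|^{1/k},\qquad|\Phi(x')-\Phi(x)-tu|\le\frac{|t|}{2N}.\tag{4}$$

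We finish by successive approximation, as in the open mapping theorem. Let $\delta=|A-\Phi(x)|$. Expand $A-\Phi(x)$ in an orthonormal basis of product tensors, and apply (4) to its $N$ components in turn. This moves $x$ by at most $NC_1\delta^{1/k}$ and leaves a residual of norm at most $\delta/2$. Repeating the operation gives a Cauchy sequence whose limit lies in $\Phi^{-1}(A)$. This proves (3) with $C=NC_1/(1-2^{-1/k})$. □

By a *fiber* of $A$ in mode $i$ we mean a vector of $E_i$ obtained by contracting $A$ with an arbitrary unit vector in each of the other spaces $E_l$.

**Definition 2.4.** A tensor is *orthogonal* if all its fibers, in all modes, have norm $1$.

Such a tensor satisfies $|A|^2=N_i$ for every $i$, so the $n_i$ have a common value $n$. This is the cubical case of the notion studied in [10]. For $k=2$ one obtains the orthogonal matrices. For $k\ge3$ and $n\ge2$, orthogonal tensors exist iff $n\in\{2,4,8\}$; this is deduced in [10] from the theorem of Hurwitz on composition algebras.

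**Proposition 2.5.** *Suppose $r=1$ and $A/\sigma$ is orthogonal for some $\sigma>0$. Then $(\mathrm P_A)$ is M-well-set, and for all $x\in X$*

$$f_A(x)-m\ge\min\{\sigma^2/4,\ (\sigma/2)^{2-2/k}\,d(x,S(A))^2\}.$$

*Proof.* Write $x=(x_1,\dots,x_k)$ and $\tau=\prod|x_i|$. Since $|\langle A,\Phi(x)\rangle|\le\sigma\tau$, we have

$$f_A(x)\ge|A|^2-\sigma^2+(\tau-\sigma)^2.$$

Suppose $\tau>0$. Let $x_i$ be a shortest factor, and let $\pi=\tau/|x_i|\ge\tau^{1-1/k}$. As a function of $x_i$ alone, $f_A$ equals $\pi^2|x_i|^2-2\langle a,x_i\rangle+|A|^2$, where $|a|=\sigma\pi$. Its minimum is $|A|^2-\sigma^2$. Hence $m=|A|^2-\sigma^2$ and

$$f_A(x)-m=\pi^2|x_i-\pi^{-2}a|^2\ge\tau^{2-2/k}d(x,S(A))^2 .$$

Finally, $f_A(x)-m\le\sigma^2/4$ forces $\tau\ge\sigma/2$. □

## 3. Characterization of the Well-Set Problems

We shall use only the following consequence of being M-well-set:

$$\sup\{d(x,S(A)):x\in S_\varepsilon(A)\}<+\infty\quad\text{for some }\varepsilon>0.\tag{B}$$

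The ranges $N_1\le r<r^*$ and $r<N_1$ need different arguments.

The unit product tensors form a connected symmetric set which spans $E$. So, for $A\ne0$ and every sufficiently small $\varepsilon>0$, there are unit vectors $u_i\in E_i$ such that $u=u_1\otimes\cdots\otimes u_k$ and $B=A-\sqrt\varepsilon\,u$ satisfy

$$\langle A,u\rangle=\sqrt\varepsilon,\qquad\langle B,u\rangle=0,\qquad|B-A|^2=\varepsilon.\tag{5}$$

**Proposition 3.1.** *If $N_1\le r<r^*$ and $A\neq0$, then* (B) *fails.*

*Proof.* Expansion along the first mode shows that $\Phi$ is onto, so $m=0$ and $S(A)=\Phi^{-1}(A)$. Suppose (B) holds. After decreasing $\varepsilon$, choose $u$ and $B$ as in (5).

Take orthonormal bases $e_{i,0},\dots,e_{i,n_i-1}$ of the spaces $E_i$ with $e_{i,0}=u_i$. The contraction of $B$ with $u_2,\dots,u_k$ is orthogonal to $u_1$, so we may arrange that it equals $\beta e_{1,1}$ for some $\beta\in\mathbb R$.

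For a multi-index $\nu=(\nu_1,\dots,\nu_k)$, $0\le\nu_i<n_i$, let $s(\nu)$ be the number of its nonzero entries. Exactly $r^*-1$ multi-indices satisfy $1\le s(\nu)\le k-1$. Choose a set $\mathscr D$ of $r$ of them which contains $\nu^\circ=(1,0,\dots,0)$ and the $N_1-1$ nonzero multi-indices with $\nu_1=0$. Label the terms of $\Phi$ by $\mathscr D$, and define $z\in X$ by

$$z_{i\nu}=e_{i,\nu_i}\ \text{ if }\nu_i\ne0,\qquad z_{i\nu}=0\ \text{ if }\nu_i=0.$$

Each term of $\Phi(z)$ has a zero factor. For $t\ge1$ we construct $x^t$ by modifying some of the zero factors of $tz$.

In a term with $\nu_1=0$, replace the zero factors in the modes $i\ge2$ by $u_i$. As its first factor take $t^{-s(\nu)}$ times the contraction of $B$ with $e_{2,\nu_2},\dots,e_{k,\nu_k}$. In the term $\nu^\circ$, keep the first factor $te_{1,1}$, take $(\beta/t)u_2$ as the second, and take $u_i$ for $i\geq3$. Leave the other terms unchanged. Then $\Phi(x^t)=B$ and $x^t=tz+O(1)$ as $t\to+\infty$.

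Since $x^t\in S_\varepsilon(A)$, condition (B) provides points $\xi=\xi^t=tz+O(1)$ with $\Phi(\xi)=A$. All the numbers $\langle\xi_{i\nu},u_i\rangle$ are bounded. Put

$$c_\nu=\prod_{i:\,\nu_i=0}\langle\xi_{i\nu},u_i\rangle .$$

For $\mu\in\mathscr D$, the corresponding coordinate of $A$ is

$$A_\mu=\sum_{\nu\in\mathscr D}\ \prod_{i=1}^k\langle\xi_{i\nu},e_{i,\mu_i}\rangle.$$

The $i$th factor in this product is $t+O(1)$ if $\nu_i=\mu_i\ne0$, and is $O(1)$ otherwise. So the summand is $O(t^{s(\mu)-1})$ unless $\nu$ agrees with $\mu$ at all the nonzero entries of $\mu$. For $\nu=\mu$ it equals $c_\mu t^{s(\mu)}+O(t^{s(\mu)-1})$. For any other $\nu$ with this agreement we have $s(\nu)>s(\mu)$, and the product contains all the factors of $c_\nu$, so it is $O(|c_\nu|t^{s(\mu)})$.

Since $A_\mu$ is constant and $s(\mu)\ge1$, division by $t^{s(\mu)}$ gives

$$c_\mu=O(1/t)+\sum_{s(\nu)>s(\mu)}O(|c_\nu|).$$

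By downward induction on $s(\mu)$, every $c_\mu$ is $O(1/t)$. Therefore

$$\langle A,u\rangle=\sum_{\nu\in\mathscr D}\prod_{i=1}^k\langle\xi_{i\nu},u_i\rangle=O(1/t),$$

which contradicts (5). □

For smaller $r$, we select one factor in each term and write $x=(y,z)$, where $y$ collects the selected factors and $z$ the others. The map $\Phi(\cdot,z)$ is linear; let $L(z)$ be its range. The set $\Omega$ on which $\dim L(z)$ is maximal is open and dense, and the orthogonal projection onto $L(z)$ depends continuously on $z\in\Omega$. The next lemma says that, under (B), a single linear least-squares step from a generic point already reaches the global minimum.

**Lemma 3.2.** *If* (B) *holds, then $d(A,L(z))^2=m$ for every selection and every $z\in\Omega$.*

*Proof.* We always have $d(A,L(z))^2\ge m$. The set

$$U=\{z\in\Omega:d(A,L(z))^2<m+\varepsilon\}$$

is open. It is nonempty because $f_A$ is continuous and $\Omega$ is dense.

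Let $z\in U$, and choose $y$ with $(y,z)\in S_\varepsilon(A)$. The points $(t^{1-k}y,tz)$, $t\ge1$, all have the same image under $\Phi$. By (B) there are solutions $(y_t,z_t)$ at bounded distance from them. Then $z_t/t\to z$, and $L(z_t/t)=L(z_t)$ is at squared distance $m$ from $A$. By continuity, $d(A,L(z))^2=m$ on $U$.

Fix $z_0\in U$ and $y_1,\dots,y_p$ such that the tensors $\Phi(y_l,z_0)$ form a basis of $L(z_0)$. Let $G(z)$ be the Gram determinant of the $\Phi(y_l,z)$, and let $G_A(z)$ be that of the same family with $A$ adjoined. Where $G(z)\ne0$, these tensors form a basis of $L(z)$, and $d(A,L(z))^2=G_A(z)/G(z)$. The polynomial $G_A-mG$ vanishes near $z_0$, hence everywhere. This proves the assertion on the dense set $\{G\neq0\}$, and continuity extends it to $\Omega$. □

**Proposition 3.3.** *If $r<N_1$, $A\ne0$, and* (B) *holds, then $r=1$ and $A$ is a multiple of an orthogonal tensor.*

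*Proof.* Select the $i$th factor in every term. Then $L(z)=E_i\otimes H$, where $H$ is spanned by $r$ product tensors of $\bigotimes_{l\ne i}E_l$. As $r<N_1\le N_i$, we have $z\in\Omega$ exactly when these tensors are independent. By Lemma 3.2, the projection of $A$ onto each such subspace has squared norm $|A|^2-m$.

Choose orthonormal bases of the $E_l$, $l\ne i$. They define $N_i$ fibers of $A$, and the squared norms of any $r$ of these add up to $|A|^2-m$. Since $1\le r<N_i$, all of them have the same squared norm

$$\sigma^2=(|A|^2-m)/r .$$

The mode and the bases were arbitrary, and $A\ne0$. Thus $\sigma>0$ and $A/\sigma$ is orthogonal. Let $n$ be the common value of the $n_i$. It remains to exclude $r\ge2$.

Suppose $r\ge2$ and $k\ge3$. Regard $A$ as a linear map from $E'=E_2\otimes\cdots\otimes E_k$ to $E_1$, and set

$$q(v,v')=\langle Av,Av'\rangle-\sigma^2\langle v,v'\rangle .$$

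Then $q(v,v)=0$ for every product tensor $v$. Moreover, on each subspace spanned by $r$ independent product tensors, the trace of $q$ is $|A|^2-m-r\sigma^2=0$.

Fix a basis $(e_\alpha)$ of $E'$ formed from orthonormal bases of its factors, and a product tensor $v$ whose coordinates $v_\alpha$ are all nonzero. Let $I$ be a set of $N_1-r+1$ indices, so that $2\le\#I\le N_1-1$. The span of $v$ and of the $r-1$ tensors $e_\alpha$, $\alpha\notin I$, has an orthogonal basis consisting of these $e_\alpha$ and of $v_I=\sum_{\alpha\in I}v_\alpha e_\alpha$. Hence

$$0=q(v_I,v_I)=\sum_{\alpha,\beta\in I,\ \alpha\ne\beta}v_\alpha v_\beta\,q(e_\alpha,e_\beta).$$

Fix an index $\omega$, and add these equations over all $I$ not containing $\omega$. Each pair of distinct indices other than $\omega$ occurs the same positive number of times. It follows that

$$0=q(v-v_\omega e_\omega,\,v-v_\omega e_\omega)=-2v_\omega\, q(v,e_\omega).$$

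Thus $q(v,\cdot)=0$. The tensors $v$ under consideration span $E'$, so $q=0$. Then $A:E'\to E_1$ is injective, which is impossible because $n^{k-1}>n$.

Finally, suppose $r\ge2$ and $k=2$, so that $r<n$. Select the first factor in the first term and the second factor in the others. Then

$$L(z)=E_1\otimes x_{21}+\operatorname{span}(x_{12},\dots,x_{1r})\otimes E_2 .$$

Its dimension is maximal when $x_{21}\ne0$ and $x_{12},\dots,x_{1r}$ are independent. Choose orthonormal bases in which $A_{11}\ne0$, and choose $z$ so that $L(z)$ consists of the matrices supported on the first column and the first $r-1$ rows. The projection of $A$ onto $L(z)$ has squared norm

$$r\sigma^2-\sum_{l=1}^{r-1}A_{l1}^2<r\sigma^2=|A|^2-m,$$

contrary to Lemma 3.2. □

**Theorem 3.4.** *For $A\ne0$ the following conditions are equivalent:*

(a) *$(\mathrm P_A)$ is M-well-set.*

(b) *For some $\varepsilon>0$ the function $d(\cdot,S(A))$ is bounded on $S_\varepsilon(A)$.*

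(c) *Either $r\ge r^*$, or $r=1$ and $A$ is a multiple of an orthogonal tensor.*

*Proof.* If (b) fails, there is a minimizing sequence whose distance to $S(A)$ tends to infinity, so (a) implies (b). Propositions 3.1 and 3.3 show that (b) implies (c). Theorem 2.3 and Proposition 2.5 show that (c) implies (a). □

**Example 3.5.** Let $A$ be the $2\times2\times2$ tensor of the real trilinear form $\langle ab,c\rangle$ on $\mathbb C=\mathbb R^2$. Then $(\mathrm P_A)$ is M-well-set iff $r=1$ or $r\ge7$. For the quaternions the condition is $r=1$ or $r\ge37$, and for the octonions it is $r=1$ or $r\ge169$. For every nonzero $3\times3\times3$ tensor it is $r\ge19$.

## 4. Relations with Hadamard Well-Posedness

The threshold $r^*$ also governs the dependence of the solutions on the data. As in [2], the multifunction $S$ is *u.h.c.* at $A$ if $\sup\{d(x,S(A)):x\in S(B)\}\to0$ as $B\to A$, the supremum of the empty set being $0$. The map $\Phi$ is *uniformly open* if for each $\rho>0$ there is $\delta>0$ such that, for all $x$, the image of the $\rho$-ball about $x$ contains the $\delta$-ball about $\Phi(x)$.

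**Theorem 4.1.** *The following conditions are equivalent:*

(a) *$r\ge r^*$.*

(b) *The multifunction $S$ has nonempty values and is Hölder continuous of order $1/k$ on $E$ for the Hausdorff distance.*

(c) *$S$ is u.h.c. at some nonzero tensor of $\Phi(X)$.*

(d) *$\Phi$ is uniformly open.*

*Proof.* Inequality (3) shows that (a) implies (b) and (d). Clearly (b) implies (c).

Assume (c) holds at $A$, or assume (d) and take any nonzero $A\in\Phi(X)$. Every minimizing sequence $(x^l)$ of $(\mathrm P_A)$ satisfies $\Phi(x^l)\to A$ and $x^l\in S(\Phi(x^l))$. Either assumption therefore gives $d(x^l,S(A))\to0$, so $(\mathrm P_A)$ is M-well-set. If $r=1$, then $A$ is a product tensor and has a zero fiber, so it is not a multiple of an orthogonal tensor. Theorem 3.4 now gives (a). □

**Remark 4.2.** The equivalence in [2, Theorem 3.1] between M-well-set problems and the three Hadamard notions $H_{ms}$, $H_m$, $O_m$ assumes a uniformly continuous objective. Although $f_A$ is not uniformly continuous, the equivalence holds for $(\mathrm P_A)$.

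Indeed, let the perturbed objectives converge uniformly to $f_A$, and let the constraint multifunction be lower semicontinuous at the reference parameter, with value $X$ there. Since $f_A$ is continuous, the optimal value is upper semicontinuous at that parameter. So, for each $\varepsilon>0$, the perturbed solutions eventually lie in $S_\varepsilon(A)$. Hence M-well-set implies $H_{ms}$-well-set, and the remaining implications in [2] need no uniform continuity. Theorem 3.4 therefore characterizes all four notions for $A\ne0$.

## 5. The Order of Firmness

A function $c:\mathbb R_+\to\mathbb R_+$ is *firm* if $c(t_l)\to0$ implies $t_l\to0$. In [2, Theorem 4.5], well-set problems are described by inequalities $f-m\ge c(d(\cdot,S))$ with $c$ firm and nondecreasing. For $r\ge r^*$, inequality (3) shows that the single function $c(t)=(t/C)^{2k}$ serves for all $A$. There is no tensor for which its order can be improved.

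**Theorem 5.1.** *Suppose $r\ge r^*$, and let $A\in E$. There is $\alpha>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$\alpha\,\varepsilon^{1/(2k)}\le\sup\{d(x,S(A)):x\in S_\varepsilon(A)\}\le C\,\varepsilon^{1/(2k)}.$$

*If $A\neq0$, one may take $\alpha=r^{-1/k}$.*

*Proof.* The upper bound follows from (3). For $A=0$, homogeneity shows that the supremum is a positive constant times $\varepsilon^{1/(2k)}$.

Let $A\ne0$, and take $u$ and $B$ as in (5). Let $T_{i,t}:E_i\to E_i$ fix $u_i$ and multiply $u_i^\perp$ by $t$, and put $T_t=\bigotimes_iT_{i,t}$. Since $\langle B,u\rangle=0$, we have $T_t^{-1}B\to0$ as $t\to+\infty$. By (3) there are $y^t\to0$ with $\Phi(y^t)=T_t^{-1}B$.

Put $x^t_{ij}=T_{i,t}y^t_{ij}$. Then $\Phi(x^t)=B$, so $x^t\in S_\varepsilon(A)$, and $|\langle x^t_{ij},u_i\rangle|\le\|y^t\|$. Every $\xi\in S(A)$ therefore satisfies

$$\sqrt\varepsilon=\sum_{j=1}^r\prod_{i=1}^k\langle\xi_{ij},u_i\rangle\le r\bigl(\|\xi-x^t\|+\|y^t\|\bigr)^k .$$

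Hence $d(x^t,S(A))\ge r^{-1/k}\varepsilon^{1/(2k)}-\|y^t\|$, and we let $t\to+\infty$. □

**Example 5.2.** Let $\Lambda:E\to\mathbb R^p$ be linear, let $b\in\mathbb R^p$, and put $h(T)=|\Lambda T-b|^2$. The minimizers of $h$ form an affine subspace $\mathscr A$, and $h-\min h\ge a\,d(\cdot,\mathscr A)^2$ for some $a>0$. If $r\ge r^*$, then (3), applied at the point of $\mathscr A$ nearest to $\Phi(x)$, gives

$$h(\Phi(x))-\min h\ge aC^{-2k}\,d(x,\Phi^{-1}(\mathscr A))^{2k}.$$

So tensor completion and tensor regression with at least $r^*$ terms are M-well-set in the factors, whatever the observations.

**Remark 5.3.** The assumption $A\ne0$ cannot be removed from Theorem 3.4. For $r=1$, annihilating a shortest factor gives $d(x,S(0))\le|\Phi(x)|^{1/k}$.

The same inequality holds for $k=2$ and every $r$. To see this, write $\Phi(x)=YZ^{\mathsf T}$, where the columns of $Y$ and $Z$ are the factors, and suppose $\rho=|\Phi(x)|^{1/2}>0$. Let $P$ be the orthogonal projection of $\mathbb R^r$ onto the span of the right singular vectors of $Z$ with singular value greater than $\rho$. Both $YP$ and $Z(I-P)$ have operator norm at most $\rho$, and $(Y(I-P),ZP)\in S(0)$.

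Thus $(\mathrm P_0)$ is M-well-set if $r=1$, if $k=2$, or if $r\ge r^*$. We have not decided the remaining case $A=0$, $k\ge3$, $1<r<r^*$.
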